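# Sharp Limits on Lookahead in Contrastive Decoding via Gated Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time self-distillation (Tan et al., 2026) steers a language model toward a Gibbs distribution whose reward contrasts two counterfactual contexts. Decoding this target in $n$ chunks incurs a truncation bias. Tan et al. bound it by summing per-chunk total variation errors, and they suggest reducing it with rollouts. We determine how far this sum, averaged over target prefixes, can be reduced in the worst case by *any* decoder that makes $B$ black-box queries per chunk. Fix the chunk size, the steering strength and the per-token reward bound, and allow arbitrary finite vocabularies. For $\log n\ll\log B\ll n$, the minimax error is

$$v\,n-(\kappa+o(1))\,n^{1/3}(\log B)^{2/3},$$

with explicit constants $v,\kappa>0$, both with and without the balanced-contexts condition. Naive per-token sampling already has error at most $vn$. Hence neither chunk-level scoring nor any subexponential amount of lookahead improves the leading term. The lower bound uses contexts whose contrast is switched off by a sequence of hidden gates, over $2\lceil n^{1/K}\rceil$ tokens for chunk size $K$. A new decoder, which follows the rollouts that break a record, attains both terms.

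## 1 Introduction

A language model can be steered at test time by comparing its predictions under a positive and a negative context. Tan et al. (2026) use the log-likelihood ratio of the two contexts as a reward and aim at the associated Gibbs distribution. Exact decoding requires a *future correction*, which they truncate after each chunk of $K$ tokens.

Suppose responses have $T$ tokens, per-token rewards are bounded by $r_{\max}$, and the KL coefficient is $\alpha$. Writing $\epsilon=r_{\max}/\alpha$, their Theorem 1 bounds the sum of the per-chunk errors by

$$\epsilon\,\frac{T(T-K)}{2K}\ \text{ in general},\qquad \frac{\epsilon^2}{4}\,\frac{T(T-K)}{2K}\ \text{ for balanced contexts}.\tag{1}$$

They read this as a roughly $K$-fold advantage over per-token sampling, and propose Monte Carlo lookahead to lower the bias further.

However, (1) is only an upper bound, and for long responses it exceeds the number of chunks $n=T/K$. It also does not say what lookahead achieves. We therefore ask: *how much of the truncation bias can a given amount of test-time computation remove?*

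We answer this in the black-box model, for fixed $K$ and $\epsilon$ and with no restriction on the vocabulary. Let $\mathcal E^*(n,B)$ be the smallest worst-case value of the summed error, averaged over target prefixes, that is achievable with $B$ queries per chunk. For budgets that are superpolynomial and subexponential in $n$, we prove

$$\mathcal E^*(n,B)=v(\Delta)\,n-(\kappa+o(1))\,n^{1/3}(\log B)^{2/3},\qquad \kappa=\tfrac32\bigl(2\pi\Delta\,v'(\Delta)\bigr)^{2/3}|v''(\Delta)|^{1/3}.\tag{2}$$

Here $\Delta=2K\epsilon$ in general, and $\Delta=K\log\cosh\epsilon$ for balanced contexts. The function $v$ is the sharp form of Pinsker's bound $\sqrt{x/2}$. The first term of (2) is attained without lookahead. The second term is all that search can add in the worst case.

**Contributions.** In the setting above, we prove three results.

- We construct *gated contexts* on which every decoder has the error in (2) (Theorem 2). This covers beam search, rollouts, particle methods and tree search, whenever they are used to choose the next chunk.
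- We introduce *record rollout decoding*, which matches the lower bound, including the constant $\kappa$ (Theorem 3).
- We deduce that per-token and chunk-level truncation have the same worst-case error to first order. An exponential budget is necessary and sufficient to remove a positive fraction of that error (Corollary 1).

## 2 Background

### 2.1 The Contrastive Target

Fix a question. An *instance* consists of a finite vocabulary $\mathcal V$ and three autoregressive distributions $\pi_0,\pi_+,\pi_-$ on $\mathcal V^T$, with $\pi_\pm$ strictly positive. They describe the model under no context, the positive context and the negative context. The per-token reward and the target are

$$r(h,a)=\log\frac{\pi_+(a\mid h)}{\pi_-(a\mid h)},\qquad P(a_{1:T})\propto\prod_{t=1}^T\pi_0(a_t\mid a_{<t})\,e^{r(a_{<t},a_t)/\alpha}.$$

We use the two classes of Tan et al. An instance is *bounded* if $|r|\le r_{\max}$. It is *balanced* if, in addition, $\sum_a\pi_0(a\mid h)\,r(h,a)=0$ at every prefix $h$.

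The naive per-token sampler is

$$Q(a\mid h)=\pi_0(a\mid h)\,e^{r(h,a)/\alpha}/z(h),$$

where $z(h)$ normalizes. For bounded instances, $\log z(h)\in[-\epsilon,\epsilon]$. For balanced instances, Jensen's inequality and the chord bound for the exponential on $[-\epsilon,\epsilon]$ give $\log z(h)\in[0,\log\cosh\epsilon]$. Write the relevant interval as $[z_0,z_0+\delta]$ and put $\Delta=K\delta$.

Let $h_i$ denote the first $i$ chunks of a response, and define its *accumulated potential*

$$A_i=\sum_{t\le iK}\bigl(\log z(a_{<t})-z_0\bigr).$$

Then

$$P\propto Q\,e^{A_n},\qquad A_0=0,\qquad 0\le A_{i+1}-A_i\le\Delta.\tag{3}$$

The truncated decoder $D_{\rm tr}$ of Tan et al. samples a whole chunk from $\pi_0$ tilted by the reward of that chunk alone.

### 2.2 The Sharp Pinsker Curve

For $\theta>0$, let

$$\psi(\theta)=\max_{q\in[0,1]}\bigl[\log(1-q+qe^\theta)-q\theta\bigr],\qquad q_\theta=\frac1\theta-\frac1{e^\theta-1},\qquad p_\theta=\frac{q_\theta e^\theta}{1-q_\theta+q_\theta e^\theta}.$$

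Writing $\mathrm{kl}$ for the binary KL divergence, define $v$ parametrically by

$$x(\theta)=\mathrm{kl}(p_\theta\|q_\theta),\qquad v(x(\theta))=p_\theta-q_\theta.\tag{4}$$

This is the classical curve giving the largest total variation distance at a given KL divergence (Vajda, 1970; Fedotov et al., 2003). Lemma 1 proves the properties we need: $v$ is defined on $(0,\infty)$, is smooth, and has $v'>0>v''$.

## 3 Method

We first define the error of a decoder and state the main theorem (Section 3.1). We then describe the hard instances (Section 3.2) and the matching decoder (Section 3.3). Throughout, $K\ge1$ and $r_{\max},\alpha>0$ are fixed, one of the two classes is fixed, and $n\to\infty$.

### 3.1 Accumulated Truncation Bias

A *query* names any token prefix and returns the three next-token distributions there. A *decoder with budget $B$* is a randomized algorithm that receives a prefix $h_i$, makes at most $B$ adaptive queries, and outputs the next chunk. Its computation is otherwise unrestricted. If $D(\cdot\mid h_i)$ is the law of its output, its *accumulated bias* is

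$$\mathcal E(D)=\sum_{i=0}^{n-1}\mathbb E_{h_i\sim P}\,\bigl\|D(\cdot\mid h_i)-P(\cdot\mid h_i)\bigr\|_{\rm TV}.\tag{5}$$

Tan et al. obtain (1) by bounding each term of this sum uniformly in the prefix. The sum dominates the trajectory-level distance, and it remains informative after that distance has saturated at $1$.

It also has an operational meaning. Treating chunks as tokens, it is the expected number of chunks that speculative decoding overwrites to turn the drafts of $D$ into an exact sample of $P$ (Yin et al., 2024, Theorem 1).

Let $\mathcal E^*(n,B)$ be the infimum over budget-$B$ decoders of the supremum of (5) over instances in the class. Standard information inequalities give a baseline.

**Proposition 1 (Decoding without Lookahead).** *On every instance in the class, $\mathcal E(Q)\le v(\Delta)\,n$ and $\mathcal E(D_{\rm tr})\le v(\Delta)\,n$.*

Call a sequence of budgets $B=B(n)$ *admissible* if

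$$\log B/\log n\to\infty\qquad\text{and}\qquad(\log B)/n\to0.$$

Write $b=\log B$ and $L=n^{1/3}b^{2/3}$.

**Theorem 1 (Minimax Truncation Bias).** *Fix $K,r_{\max},\alpha$ and allow arbitrary finite vocabularies. Let $\Delta=2K\epsilon$ for the bounded class and $\Delta=K\log\cosh\epsilon$ for the balanced class. For admissible budgets,*

$$\mathcal E^*(n,B)=v(\Delta)\,n-(\kappa+o(1))\,L,$$

*with $\kappa$ as in (2).*

Theorem 1 is the combination of Theorems 2 and 3 below. All proofs are in Appendix A.

### 3.2 Gated Contexts

**Theorem 2 (Lower Bound for All Decoders).** *Let $B$ be admissible and let $|\mathcal V|=2\lceil n^{1/K}\rceil$. For every budget-$B$ decoder $D$ over this vocabulary, there is an instance in the class with*

$$\mathcal E(D)\ge v(\Delta)\,n-(\kappa+o(1))\,L.$$

*The $o(1)$ term does not depend on $D$. In the balanced class, the base model can be taken uniform.*

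The construction divides the response into stages. Each stage except the last ends in a *gate*. To pass the gate, a prescribed fraction of the stage's chunks must fall in hidden sets, and the stage must end with a hidden key. The potential grows at the maximal rate until a gate is failed, and then stops.

The target passes every gate with high probability, so it leans toward the hidden set at almost every position. A decoder learns nothing about the current hidden set unless it guesses the key at the end of the stage.

The following informal calculation explains the exponents. A stage of length $\ell_{j+1}$ supplies $\Delta\ell_{j+1}$ nats of potential, which must offset the improbability of the preceding gate. About $b$ nats are spent on the key. The remainder tilts the $\ell_j$ chunks of the preceding stage, giving a total bias of about

$$\sum_j\ell_j\,v\!\left(\frac{\Delta\ell_{j+1}-b}{\ell_j}\right).$$

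With $G$ stages, the keys cost $v'(\Delta)\,bG$. The stage lengths must also rise from near zero and fall back, and concavity of $v$ charges for this variation. The profile $\ell_j\propto\sin^2(\pi j/G)$ costs $2\pi^2\Delta^2|v''(\Delta)|\,n/G^2$. Minimizing the sum of these two costs over $G$ gives $\kappa L$.

### 3.3 Record Rollout Decoding

To match Theorem 2, a decoder must gain about $b$ nats at every opportunity, without knowing the structure of the instance. Algorithm 1 does this with records. A *rollout* from $h$ is a completion of $h$ drawn from $Q$, and its *score* is its final potential $A_n$.

> **Algorithm 1: Record Rollout Decoding**
>
> **Require:** prefix $h_i$; number of rollouts $N=\lfloor B/(4nT)\rfloor$
> **Ensure:** the next chunk
>
> 1. Compute $A_0,\dots,A_i$ along $h_i$ and set $s\leftarrow0$.
> 2. Draw $N$ rollouts from $h_s$. Let the *record* $y$ be their largest score.
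> 3. If $A_t>y$ for some $t\in(s,i]$, set $s$ to the first such $t$ and return to step 2.
> 4. Draw $N$ new rollouts from $h_i$. Let $J$ be the number with score above $y$.
> 5. With probability $J/(J+n^2)$, return the next chunk of one of these $J$ rollouts, chosen uniformly. Otherwise return a fresh chunk from $Q$.

Step 2 runs at most $n$ times, so the algorithm makes at most $T+(n+1)NT+K\le B$ queries.

**Theorem 3 (Record Rollouts Are Minimax Optimal).** *For admissible budgets, Algorithm 1 satisfies*

$$\mathcal E(D)\le v(\Delta)\,n-(\kappa-o(1))\,L,$$

*uniformly over all instances in the class and all finite vocabularies.*

Under $Q$, a record is broken with probability at most about $1/N$. Each time the target response breaks one, the decoder has therefore gained about $b$ nats of log-likelihood over $Q$. If few records are broken, the target must spread its divergence from $Q$ unevenly over time, or use less of it. Either way its total variation error falls. The proof shows that these effects trade off exactly as in the gated construction.

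## 4 Analysis

**Corollary 1 (Chunking and Lookahead).** *In the setting of Theorem 1:*

1. *For every admissible $B$, the worst-case biases of $Q$ and of $D_{\rm tr}$ are both $v(\Delta)n-o(L)$.*
2. *If $\log B=o(n)$, every budget-$B$ decoder has worst-case bias at least $(v(\Delta)-o(1))\,n$.*
3. *If $B\ge e^{\beta n}$ for a fixed $\beta>0$, then $\limsup_n\mathcal E^*(n,B)/n<v(\Delta)$.*

**Effect of chunk-level scoring.** When errors are counted on the same chunks, $Q$ and $D_{\rm tr}$ have the same worst case to first order. The $K$-fold gap between the upper bounds of Tan et al. thus does not reflect a worst-case gap between the two samplers in this measure. By Pinsker's inequality, their common value $v(K\delta)\,T/K$ is at most $T\sqrt{\delta/(2K)}$.

**Effect of balanced contexts.** Balance changes $\delta$ from $2\epsilon$ to $\log\cosh\epsilon\le\epsilon^2/2$, and changes nothing else in Theorem 1. For balanced contexts the bias without lookahead is at most $\epsilon T/(2\sqrt K)$, which is linear in $T$.

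**Effect of the budget.** Relative to $D_{\rm tr}$, the best decoder lowers the worst case by $(\kappa+o(1))L$. In the admissible range, doubling this saving requires raising the budget to the power $2^{3/2}+o(1)$.

## 5 Related Work

**Complexity of Reward-Tilted Sampling.** The closest lower bound is due to Zhu and Lu (2026). Under Bellman error $\varepsilon$, they show that sampling a whole trajectory to constant accuracy takes $\Omega((1+\varepsilon)^{2T/3})$ queries in their oracle model. They also bound the trajectory error of local guidance by $2T\varepsilon$. Their hard instance plants one hidden string, and our keys borrow this device. Under (3), however, a single planted string can carry at most $n\Delta$ nats, so it determines only $O(n\Delta)$ chunks. For small $\Delta$, the true rate is about $\sqrt{\Delta/2}$ per chunk. We obtain this rate exactly, together with its dependence on the budget, in a regime where accurate whole-trajectory sampling is impossible.

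Rohatgi et al. (2025) and Golowich et al. (2026) give efficient samplers when a sufficiently accurate value function is available. The latter also prove a lower bound for myopic particle methods. Our instances provide no such value function, and our decoders may look arbitrarily far ahead.

**Lookahead and Speculative Decoding.** Ji et al. (2026) estimate the future correction of the power distribution by rollouts, and show that the bias on a fixed instance decays polynomially in their number. We study the worst case for the contrastive target as the horizon grows. Yin et al. (2024) identify (5) with the expected number of rejections for a given draft model. We optimize it over all drafts with a given query budget.

**Techniques.** The curve $v$ is due to Vajda (1970) and Fedotov et al. (2003). Setting successive thresholds from simulated paths is the idea behind adaptive multilevel splitting (Cérou and Guyader, 2007). Step 5 of Algorithm 1 is a Monte Carlo form of Doob's $h$-transform. The tangent weights in Lemma 4 follow the classical proof of Wirtinger's inequality (Hardy et al., 1934). Cube-root corrections involving $\pi^2$ also occur for branching random walks (Fang and Zeitouni, 2010), though we use no result from that theory.

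## 6 Conclusion and Future Work

For fixed chunk size and steering parameters, we have determined the first two terms of the minimax accumulated truncation bias at all superpolynomial, subexponential budgets. The decoder analyzed by Tan et al. is optimal to first order, and so is naive per-token sampling. Record rollouts attain the best possible second term.

These results are asymptotic, worst-case and black-box, and they make no claim about benchmark accuracy. The lower bound uses a vocabulary that grows as $n^{1/K}$. We have not determined the sharp constants for a fixed vocabulary, for polynomial budgets, or for budgets $e^{\beta n}$ with fixed $\beta$. It would also be useful to find properties of trained models that rule out gated behaviour.

## A Proofs

Implicit constants may depend on $K$ and $\epsilon$. Put

$$w_*=v'(\Delta),\qquad\sigma=|v''(\Delta)|,\qquad\Lambda=2\pi^2\sigma\Delta^2,\qquad\chi(w)=w\,\psi(1/w).$$

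For admissible budgets, $\log n=o(b)$, $b=o(L)$ and $L=o(n)$. By the AM–GM inequality, every $G>0$ satisfies

$$w_*bG+\Lambda n/G^2\ \ge\ \tfrac32(2\Lambda w_*^2)^{1/3}L=\kappa L,\tag{6}$$

with equality at $G_*=(2\Lambda n/(w_*b))^{1/3}$.

### A.1 Preliminaries

**Lemma 1 (Regularity of $v$).** *The map $x(\theta)$ is a smooth increasing bijection of $(0,\infty)$. The function $v$ is smooth, with $v'(x(\theta))=1/\theta$ and $v''<0$. As $w\to w_*$,*

$$\chi(w)+\Delta w=v(\Delta)+\frac{(w-w_*)^2}{2\sigma}+O(|w-w_*|^3).\tag{7}$$

*Proof.* The function $f(q,\theta)=\log(1-q+qe^\theta)-q\theta$ is strictly concave in $q$ and vanishes at $q=0$ and $q=1$. Its maximizer is therefore its stationary point, which is $q_\theta\in(0,1)$. So $\psi$ is smooth.

The function $f(q_\theta,\cdot)$ lies below $\psi$ and touches it at $\theta$. Hence

$$\psi'(\theta)=p_\theta-q_\theta,\qquad\psi''(\theta)\ge p_\theta(1-p_\theta)>0.$$

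Direct substitution gives $x=\theta\psi'-\psi$, so $x'=\theta\psi''>0$. As $\theta\to0$, both $p_\theta$ and $q_\theta$ tend to $1/2$. As $\theta\to\infty$, they tend to $1$ and $0$. Thus $x$ is a bijection.

Differentiating $v(x(\theta))=\psi'(\theta)$ gives $v'=1/\theta$ and $v''=-1/(\theta^3\psi'')$. With $\theta=1/w$, we have $\chi'(w)=-x(\theta)$ and $\chi''(w)=\theta^3\psi''(\theta)$. At $w=w_*$ these equal $-\Delta$ and $1/\sigma$, and $\chi(w_*)+\Delta w_*=\psi'(1/w_*)=v(\Delta)$. Taylor's theorem gives (7). ∎

*Proof of Proposition 1.* By (3), $\log(P/Q)$ ranges over an interval of length at most $n\Delta$.

The same holds for $\log(P/D_{\rm tr})$. Indeed, $P/D_{\rm tr}$ is proportional to the product of the $n$ chunk normalizers. Each normalizer is a $Q$-expectation of a product of $K$ values of $z$, so its logarithm lies in $[Kz_0,Kz_0+\Delta]$.

A ratio of probability distributions is at most $1$ somewhere. So $\mathrm{KL}(P\|D)\le n\Delta$ for both decoders.

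For distributions $\mu,\nu$ and an event $U$, the Gibbs variational inequality gives

$$\theta\bigl(\mu(U)-\nu(U)\bigr)\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^{\theta(\mathbf 1_U-\nu(U))}\le\mathrm{KL}(\mu\|\nu)+\psi(\theta).$$

Apply this to each chunk with $\theta=1/w_*$, and sum using the chain rule for KL. By (7), $\mathcal E(D)\le n(\Delta w_*+\chi(w_*))=n\,v(\Delta)$. ∎

### A.2 Proof of Theorem 2

Let $m=\lceil n^{1/K}\rceil$ and $M=m^K$, so that $n\le M\le2^Kn$. Put

$$k=\lceil\log(nB)/\log M\rceil,\qquad b^+=b+6\log n.$$

Then $nB\le M^k\le nBM$, $k=o(b)$ and $b^+\sim b$.

**Step 1: the schedule.** Let $G=\lfloor G_*\rfloor$. Then $G\to\infty$ and $Gb\asymp n/G^2\asymp L$. Put $j_0=\lceil G^{1/4}\rceil$, $j_1=G-j_0$ and $\lambda=2(n-Gk)/G$. Since $Gk=o(L)$, we have $\lambda\sim2n/G$ and $\lambda/G^2\asymp b$. Define

$$\ell_j=\lfloor\lambda\sin^2(\pi j/G)\rfloor\quad(j_0\le j\le j_1),\qquad x_j=\frac{\Delta\ell_{j+1}-b^+}{\ell_j}\quad(j_0\le j<j_1).$$

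Unmarked sums over $j$ below run over $j_0\le j<j_1$. We claim that $x_j\to\Delta$ uniformly in $j$, and that

$$\sum_j\ell_j\,v(x_j)=v(\Delta)\,n-(\kappa+o(1))L.\tag{8}$$

Let $d_j=\min(j,G-j)$, so that $\ell_j\asymp b\,d_j^2$. The identity $\sum_{j=0}^{G-1}\sin^2(\pi j/G)=G/2$ gives

$$\sum_{j=j_0}^{j_1}\ell_j+Gk\le n,\qquad\sum_j\ell_j=n-O(Gk+bj_0^3+G)=n-o(L).\tag{9}$$

Put $e_j=\ell_j(x_j-\Delta)=\Delta(\ell_{j+1}-\ell_j)-b^+$. Taylor expansion gives

$$e_j=\frac{2\pi\Delta\lambda}{G}\sin\frac{\pi j}G\cos\frac{\pi j}G+O(b)=O(b\,d_j).$$

Hence $x_j-\Delta=O(1/j_0)=o(1)$. Since $\ell_{j_0}=\ell_{j_1}$, telescoping gives $\sum_je_j=-Gb+o(L)$. Moreover,

$$\sum_j\frac{e_j^2}{\ell_j}=(1+o(1))\frac{4\pi^2\Delta^2\lambda}{G^2}\sum_j\cos^2\frac{\pi j}G+O\Bigl(\sum_j\frac b{d_j}\Bigr)=\frac{4\pi^2\Delta^2n}{G^2}+o(L).$$

Expanding $v$ to second order at $\Delta$ now yields

$$\sum_j\ell_jv(x_j)=v(\Delta)n-w_*bG-\Lambda n/G^2+o(L).$$

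This is (8), because $G\sim G_*$.

Let $(p_j,q_j)$ be the pair in (4) with $\mathrm{kl}(p_j\|q_j)=x_j$. Round it to $\hat p_j=\lfloor p_j\ell_j\rfloor/\ell_j$ and $\hat q_j=\lfloor q_jM\rfloor/M$. For large $n$, all these numbers lie in a fixed compact subinterval of $(0,1)$, where $\mathrm{kl}$ is Lipschitz. Since $\ell_j\le M$,

$$\ell_j\,\mathrm{kl}(\hat p_j\|\hat q_j)\le\ell_jx_j+O(1),\qquad\ell_j(\hat p_j-\hat q_j)\ge\ell_jv(x_j)-1.\tag{10}$$

**Step 2: the instances.** Take $\mathcal V=[m]\times\{-1,+1\}$. The *label* of a chunk is its sequence of first coordinates, so there are $M$ labels.

Split the $n$ chunk positions into stages $j_0,\dots,j_1$. Stage $j<j_1$ has $\ell_j$ *test positions* followed by $k$ *key positions*. The last stage contains all remaining positions. By (9), there are at least $\ell_{j_1}$ of them.

Choose the following secrets independently and uniformly:

- for each test position $i$ of stage $j$, a set $H_i$ of $\hat q_jM$ labels;
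- for each stage $j<j_1$, a key consisting of $k$ labels.

A test position $i$ is a *hit* if its label lies in $H_i$. A response *passes gate $j$* if stage $j$ has exactly $\hat p_j\ell_j$ hits and its key positions spell the key. A chunk is *on* if the gates of all earlier stages were passed, and *off* otherwise.

For a token $(u,s)$, define

$$\nu_\pm(u,s)=\frac{e^{\pm s\,r_{\max}/2}}{2m\cosh(r_{\max}/2)}.$$

- *Balanced class.* Let $\pi_0$ be uniform. Let $\pi_\pm=\nu_\pm$ inside on chunks, and let $\pi_\pm$ be uniform inside off chunks. The reward is $s\,r_{\max}$ or $0$, so the instance is balanced.
- *Bounded class.* Let $\pi_\pm=\nu_\pm$ everywhere. Let $\pi_0$ be uniform on the tokens with $s=+1$ inside on chunks, and uniform on those with $s=-1$ inside off chunks.

In both cases, $\log z-z_0$ equals $\delta$ inside on chunks and $0$ inside off chunks. So $A_n$ is $\Delta$ times the number of on chunks. Under $Q$, the labels are independent and uniform.

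**Step 3: the target passes every gate.** Let $\rho_j$ be the $Q$-probability of passing gate $j$. We use the standard bound

$$\Pr[\mathrm{Bin}(\ell,q)=p\ell]\ge e^{-\ell\,\mathrm{kl}(p\|q)}/(\ell+1),$$

valid when $p\ell$ is an integer. Together with (10), it gives, for large $n$,

$$\rho_j\,e^{\Delta\ell_{j+1}}\ge\frac{e^{b^+-O(1)}}{(n+1)\,nBM}\ge n^2.$$

Let $t_j$ be the last position of stage $j$, and put $W_j=e^{\Delta t_j}\prod_{j_0\le j'<j}\rho_{j'}$. Under the unnormalized measure $Qe^{A_n}$, the responses that first fail at gate $j$ have mass at most $W_j$. Those that pass every gate have mass exactly $W_{j_1}$.

Since $t_{j+1}-t_j\ge\ell_{j+1}$, we have $W_{j+1}\ge n^2W_j$. The target therefore fails some gate with probability at most $1/n$. For every choice of the secrets, it follows that

$$\mathbb E_P[\text{number of hits}]\ge\sum_j\hat p_j\ell_j-1.\tag{11}$$

**Step 4: the decoder cannot find the hidden sets.** Fix a test position $i$ in stage $j$. Draw the secrets, and then draw $h_{i-1}\sim P$. For a fixed prefix $h$ of $i-1$ chunks,

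$$P(h)=Q(h)\,\mathbb E_Q[e^{A_n}\mid h]\,/\,\mathbb E_Q[e^{A_n}].$$

None of the three factors depends on $H_i$ or on key $j$. The first involves only earlier secrets. In the other two, the labels at position $i$ and at the key positions are averaged uniformly. Thus $H_i$ and key $j$ remain uniform and independent given $h_{i-1}$ and the other secrets.

Consider the modified instance in which gate $j$ always fails. It belongs to the class and depends only on the secrets of earlier stages. It answers every query as the true instance does, unless the queried prefix spells key $j$ in its key positions.

Run the decoder from $h_{i-1}$ on both instances with the same random bits. The modified run is independent of key $j$, so it queries that key with probability at most $B/M^k\le1/n$. Outside this event the two runs coincide. The modified run is also independent of $H_i$, so its output is a hit with probability $\hat q_j$. Therefore

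$$\mathbb E\,D(\text{hit at }i\mid h_{i-1})\le\hat q_j+1/n.$$

The total variation error at position $i$ is at least the difference between the hit probabilities under $P$ and under $D$. Summing over test positions and using (11) and (10), we obtain

$$\mathbb E_{\rm secrets}\,\mathcal E(D)\ge\sum_j\ell_j(\hat p_j-\hat q_j)-2\ge\sum_j\ell_jv(x_j)-G-2.$$

Some choice of the secrets attains at least this average. Since $G=o(L)$, (8) completes the proof. ∎

### A.3 Proof of Theorem 3

Draw in advance an independent record $y(h)$ for every prefix $h$ of fewer than $n$ whole chunks in the support of $Q$. Call this table $\omega$. Step 2 of Algorithm 1 may read its records from $\omega$ without changing the output law.

Let $D_\omega$ be the decoder given $\omega$. Then $D(\cdot\mid h)=\mathbb E_\omega D_\omega(\cdot\mid h)$, and convexity gives

$$\mathcal E(D)\le\mathbb E_\omega\,\mathcal E(D_\omega).\tag{12}$$

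The distributions $P$, $Q$ and $D_\omega$ have the same support.

Draw a response $c_1,\dots,c_n$ from $P$, independently of $\omega$. Define

$$F_i=\log\mathbb E_Q[e^{A_n}\mid h_i],\qquad Y_i=\sum_{t\le i}\log\frac{P(c_t\mid h_{t-1})}{D_\omega(c_t\mid h_{t-1})}.$$

By (3), $F_n=A_n$ and $P(c_i\mid h_{i-1})=Q(c_i\mid h_{i-1})\,e^{F_i-F_{i-1}}$.

The records split the response into *windows*. Put $\tau_0=0$ and $y_j=y(h_{\tau_{j-1}})$. Let $\tau_j$ be the first $t>\tau_{j-1}$ with $A_t>y_j$, or $n$ if there is none. Let $g$ be the first index with $\tau_g=n$, and now write $\ell_j=\tau_j-\tau_{j-1}$. On the inputs $h_i$ with $\tau_{j-1}\le i<\tau_j$, the algorithm uses the record $y_j$.

**Lemma 2 (One Rollout Step).** *Let $y$ be the record in use at $h$, and let $\mu(h')=Q(A_n>y\mid h')$. For every chunk $c$ in the support,*

$$\frac{D_\omega(c\mid h)}{Q(c\mid h)}\ge\frac1{1+n^{-2}}\cdot\frac{n^2+N\mu(hc)}{n^2+N\mu(h)}.$$

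*Proof.* Let $J\sim\mathrm{Bin}(N,\mu(h))$ and $J'\sim\mathrm{Bin}(N-1,\mu(h))$. By symmetry among the rollouts,

$$\frac{D_\omega(c\mid h)}{Q(c\mid h)}=N\mu(hc)\,\mathbb E\frac1{n^2+1+J'}+n^2\,\mathbb E\frac1{n^2+J}.$$

By Jensen's inequality, both expectations are at least $1/(n^2+1+N\mu(h))$. ∎

**Lemma 3 (Window Inequalities).** *With probability at least $1-2/n$, for all $j\le g$,*

$$A_{\tau_j}\le F_{\tau_{j-1}}+b+\Delta,\tag{13}$$

$$Y_{\tau_j}-Y_{\tau_{j-1}}\le F_{\tau_j}-F_{\tau_{j-1}}-b\,\mathbf 1[j<g]+O(\log n).\tag{14}$$

*Proof.* Condition on the response and fix $i<n$. A fresh rollout strictly exceeds $N$ others with probability at most $1/(N+1)$, and a maximum of positive numbers is at most their sum. Therefore

$$\mathbb E_\omega\,Q(A_n>y(h_i)\mid h_i)\le\frac1{N+1},\qquad\mathbb E_\omega\,e^{y(h_i)}\le Ne^{F_i}.$$

Apply Markov's inequality and a union bound. With probability at least $1-2/n$, every $i<n$ satisfies

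$$N\,Q(A_n>y(h_i)\mid h_i)\le n^2,\qquad y(h_i)\le F_i+\log(Nn^2)\le F_i+b.$$

Since $A$ is nondecreasing, $y_j\ge A_{\tau_{j-1}}$. Together with the definition of $\tau_j$, this shows that the potential one chunk before $\tau_j$ is at most $y_j$. Hence $A_{\tau_j}\le y_j+\Delta$, which gives (13).

Next, multiply Lemma 2 over window $j$. The ratios telescope, so

$$\sum_{\tau_{j-1}<i\le\tau_j}\log\frac{D_\omega(c_i\mid h_{i-1})}{Q(c_i\mid h_{i-1})}\ge\log\frac{n^2+N\,Q(A_n>y_j\mid h_{\tau_j})}{2n^2}-1.$$

The right side is always at least $-1-\log2$. If $j<g$, then $A_{\tau_j}>y_j$, so the conditional probability equals $1$. The right side is then at least $\log(N/(2n^2))-1=b-O(\log n)$. This proves (14). ∎

**Lemma 4 (Tangent Weights).** *For each $\gamma\in(0,1/2)$ there is an integer $G_0$ with the following property. For every integer $G\ge G_0$, there are weights $w_0<\dots<w_G$ in $[(1-\gamma)w_*,2w_*]$ such that*

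$$\chi(w_j)+\Delta w_{j-1}\le v(\Delta)-(1-\gamma)\Lambda/G^2\qquad(1\le j\le G).$$

*Proof.* Fix $\varphi\in(0,\pi)$ with $\varphi^2>(1-\gamma)\pi^2$. Put

$$u_j=\varphi\Bigl(\frac jG-\frac12\Bigr),\qquad w_j=w_*+\frac{2\sigma\Delta\varphi}{G}\tan u_j.$$

The tangent and its derivatives are bounded on $[-\varphi/2,\varphi/2]$. So the weights increase and equal $w_*+O_\gamma(1/G)$. Uniformly in $j$,

$$\Delta(w_j-w_{j-1})=\frac{2\sigma\Delta^2\varphi^2}{G^2}(1+\tan^2u_j)+O_\gamma(G^{-3}).$$

By (7),

$$\chi(w_j)+\Delta w_j=v(\Delta)+\frac{2\sigma\Delta^2\varphi^2}{G^2}\tan^2u_j+O_\gamma(G^{-3}).$$

Subtract the first identity from the second, and take $G_0$ large. ∎

*Proof of Theorem 3.* Fix $\gamma\in(0,1/2)$ and assume $n\ge G_0$.

**Step 1: a pathwise form of the error.** Define

$$U_i=\{c:P(c\mid h_{i-1})>D_\omega(c\mid h_{i-1})\},\qquad\xi_i=\mathbf 1[c_i\in U_i]-D_\omega(U_i\mid h_{i-1}),\qquad S_i=\sum_{t\le i}\xi_t.$$

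Then $S_n\le n$ and $\mathbb E[S_n\mid\omega]=\mathcal E(D_\omega)$. For every $\theta>0$, a change of measure and the definition of $\psi$ give

$$\mathbb E_P\bigl[e^{\theta\xi_i-(Y_i-Y_{i-1})}\mid h_{i-1},\omega\bigr]=\mathbb E_{D_\omega}\bigl[e^{\theta\xi_i}\mid h_{i-1}\bigr]\le e^{\psi(\theta)}.$$

Fix $s<t$ and $w=1/\theta$. Iterating this bound and applying Markov's inequality shows that, except with probability $n^{-5}$,

$$S_t-S_s\le w\,(Y_t-Y_s+5\log n)+(t-s)\,\chi(w).\tag{15}$$

There are at most $n^2$ pairs $s<t$. Lemma 4 supplies at most $n^2$ weights $w_j$ with $G_0\le G\le n$ and $1\le j\le G$. So, with probability at least $1-1/n$, (15) holds for all these choices at once. We may therefore choose the intervals and the weights after seeing the response.

**Step 2: summing over windows.** Work on the event where (13), (14) and (15) all hold, which has probability at least $1-3/n$. Put $G=\max(g,G_0)$ and take the weights of Lemma 4 for this $G$. Apply (15) to window $j$ with weight $w_j$, and then apply (14):

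$$S_n\le\sum_{j=1}^g\Bigl[w_j(F_{\tau_j}-F_{\tau_{j-1}})+\ell_j\chi(w_j)\Bigr]-(1-\gamma)w_*b\,(g-1)+O(g\log n).\tag{16}$$

We sum the first term by parts. The weights are positive and increasing, and $F_n=A_{\tau_g}$, so (13) gives

$$\begin{aligned}
\sum_{j=1}^gw_j(F_{\tau_j}-F_{\tau_{j-1}})&=w_gF_n-w_1F_0-\sum_{j=2}^g(w_j-w_{j-1})F_{\tau_{j-1}}\\
&\le w_gA_{\tau_g}-w_1A_{\tau_1}-\sum_{j=2}^g(w_j-w_{j-1})A_{\tau_j}+w_g(b+\Delta)\\
&=\sum_{j=2}^gw_{j-1}(A_{\tau_j}-A_{\tau_{j-1}})+w_g(b+\Delta)\\
&\le\sum_{j=1}^g\Delta w_{j-1}\ell_j+O(b).
\end{aligned}$$

The last line uses (3). Substitute this into (16), and use Lemma 4, $\sum_j\ell_j=n$ and $G-G_0\le g\le G$:

$$S_n\le v(\Delta)n-(1-\gamma)\bigl(\Lambda n/G^2+w_*bG\bigr)+O(G\log n)+O_\gamma(b).$$

Since $\log n=o(b)$, the term $O(G\log n)$ is at most $\gamma w_*bG$ for large $n$. Inequality (6) then gives

$$S_n\le v(\Delta)n-(1-2\gamma)\kappa L+O_\gamma(b).$$

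**Step 3: conclusion.** The complementary event contributes at most $3$ to $\mathbb E S_n$. By (12) and $b=o(L)$,

$$\mathcal E(D)\le v(\Delta)n-(1-2\gamma)\kappa L+o(L).$$

No constant depends on the instance or on the vocabulary. Since $\gamma$ was arbitrary, the theorem follows. ∎

### A.4 Proof of Corollary 1

**Part 1.** The upper bound is Proposition 1. Over the vocabulary of Theorem 2, $Q$ uses $K$ queries per chunk and $D_{\rm tr}$ uses at most $K|\mathcal V|^K=O(n)$. Apply Theorem 2 with a budget $B'$ satisfying $\log B'\sim\sqrt{b\log n}$. This budget is admissible and eventually exceeds both query counts. Also $n^{1/3}(\log B')^{2/3}=o(L)$.

**Part 2.** A budget-$B$ decoder also has budget $\max(B,\lceil e^{\log^2n}\rceil)$, which is admissible. Apply Theorem 2.

**Part 3.** Suppose instead that, along a subsequence, $\mathcal E^*(n,B)\ge(v(\Delta)-\eta_n)n$ with $\eta_n\to0$. We may assume $\eta_n\ge n^{-1/2}$. The budget $B'=\lceil e^{\eta_nn}\rceil$ is admissible and eventually at most $B$. By Theorem 3, it achieves bias at most

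$$v(\Delta)n-(\kappa-o(1))\,\eta_n^{2/3}\,n.$$

For large $n$ this is below $(v(\Delta)-\eta_n)n$, a contradiction. ∎
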